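# A short proof of the existence theorem for quasi-equilibrium problems of multimaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Lin and Park proved that a quasi-equilibrium problem on an admissible convex set is solvable when the constraint map is compact and closed, the objective multimap is upper semicontinuous, compact-valued and nonpositive on the diagonal, the marginal function is lower semicontinuous, and the sets of maximizers are acyclic. Their proof quotes a fixed point theorem for acyclic maps. We give a short direct proof under the same hypotheses. It quotes no fixed point theorem and does not use the Vietoris–Begle theorem, degree theory or Lefschetz numbers. The only theorems taken from algebraic topology are the continuity of Čech cohomology and its Mayer–Vietoris sequence.

*Keywords:* Quasi-equilibrium; Acyclic map; Admissible set; Closed map; Mayer–Vietoris sequence; Retraction

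## 1. Introduction

Given a set $X$ and multimaps $S:X\multimap X$ and $\Phi:X\times X\multimap\overline{\mathbb R}$, the *quasi-equilibrium problem* (QEP) asks for a point

$$\hat x\in S(\hat x)\quad\text{with}\quad \Phi(\hat x,y)\le 0\ \text{ for all } y\in S(\hat x).$$

It extends the equilibrium problem of Blum and Oettli [3]. In the *generalized quasi-equilibrium problem* (GQEP), $\Phi$ depends on a further variable, which is constrained by a second multimap.

The basic existence theorem of Chen, Lin and Park [4, Theorem 4] is restated below as Theorem 2. They deduce it from a generalized Berge theorem [11] and from Park's theorem that a compact acyclic self-map of an admissible convex set has a fixed point; see [12]. Park's theorem is in turn the case $\Phi\equiv\{0\}$ of their result, so it carries the whole difficulty. Its core is the theorem of Eilenberg and Montgomery [6] for finite-dimensional compact convex sets.

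The standard proofs of that core combine the Vietoris–Begle mapping theorem [1], or the chain approximations behind it, with a Lefschetz number or an index; see [2,6,14]. The closest argument to ours that we know is due to Connelly [5], who treats a wider class of multimaps on a ball. He imitates the no-retraction proof of Brouwer's theorem and applies the Leray spectral sequence to the projection of a graph.

In this paper we observe that the mapping theorem is unnecessary if the values of the multimap are first *shrunk to points over the boundary sphere*. The modified graph then contains the sphere itself, and it retracts onto the sphere unless there is a fixed point. So it is enough to show that this one space is acyclic, which follows by slicing it with parallel hyperplanes. The Berge theorem is not needed either.

The slicing technique is classical. It appears in the usual proof of the Jordan–Brouwer theorem [8, Proposition 2B.1], and related arguments for compact spaces are due to Wallace [13] and Lawson [10]. The passage from finite dimensions to admissible sets is also standard [9,12]. Our contribution is the shrinking step, which makes these elementary tools sufficient.

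## 2. Preliminaries

All spaces are Hausdorff, and topological vector spaces (t.v.s.) are regarded as real. We put $\overline{\mathbb R}=[-\infty,\infty]$. For $A\subset\overline{\mathbb R}$, the notation $A\le0$ means that every element of $A$ is at most $0$.

A *multimap*, or *map*, $T:X\multimap Y$ assigns a nonempty set $T(x)\subset Y$ to each $x\in X$. It is *closed* if its graph is closed in $X\times Y$, and *compact* if $T(X)$ lies in a compact subset of $Y$. It is *upper semicontinuous* (u.s.c.) if $\{x:T(x)\subset U\}$ is open for every open $U\subset Y$. A function $m:X\to\overline{\mathbb R}$ is *lower semicontinuous* (l.s.c.) if all the sets $\{x:m(x)>r\}$ are open.

An u.s.c. map with compact values is closed. Indeed, if $y\notin T(x)$, choose disjoint open sets $U\supset T(x)$ and $U'\ni y$. Then $\{x':T(x')\subset U\}\times U'$ is a neighborhood of $(x,y)$ that misses the graph.

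Following Klee [9], we call a nonempty subset $X$ of a t.v.s. $E$ *admissible* if the following holds. For each compact $K\subset X$ and each neighborhood $V$ of $0$, some continuous $h:K\to X$ has its range in a finite-dimensional subspace and satisfies $y-h(y)\in V$ for all $y\in K$.

*Acyclic* means nonempty with zero reduced rational Čech homology. For a nonempty compact space $Z$, let $H^q(Z)$ denote its **reduced rational Čech cohomology**, with $H^{-1}(Z)=0$. The reduced homology in degree $q$ is the dual vector space of $H^q(Z)$: this holds for the nerves of finite open covers, and duality turns direct limits into inverse limits. Hence $Z$ is acyclic if and only if $H^q(Z)=0$ for all $q$. A point is acyclic, and a two-point space is not.

We say that a class *vanishes on* a subset if its restriction to that subset is zero. We quote two textbook facts.

**Lemma 1** (Continuity [7, Chapter X, §3]). *Let $Z$ be compact. If $\alpha\in H^q(Z)$ vanishes on a nonempty closed set $A$, then it vanishes on some closed neighborhood of $A$.*

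**Lemma 2** (Mayer–Vietoris [7, Chapter I, §15, and Chapter X, §5]). *Let a compact space $Z$ be the union of closed sets $A$ and $B$ with $A\cap B\ne\emptyset$. For $q\ge0$ there is an exact sequence*

$$H^{q-1}(A\cap B)\to H^q(Z)\to H^q(A)\oplus H^q(B)\to H^q(A\cap B)\to H^{q+1}(Z),$$

*whose second arrow is given by restriction. In particular:*

(a) *if $A\cap B$ is acyclic, a class on $Z$ that vanishes on $A$ and on $B$ is zero;*

(b) *if $A$, $B$ and $Z$ are acyclic, so is $A\cap B$.*

## 3. A coincidence theorem

We start with the slicing argument.

**Lemma 3.** *Let $Z$ be a nonempty compact space and $p:Z\to\mathbb R^n$ a continuous function. If $p(Z)$ is convex and $p^{-1}(t)$ is acyclic for every $t\in p(Z)$, then $Z$ is acyclic.*

**Proof.** We use induction on $n$. For $n=0$, the space $Z$ is a single fiber. For $n\ge1$, let $f$ be the first coordinate of $p$, and write $f(Z)=[a,b]$. For $s\in[a,b]$, the other $n-1$ coordinates map the slice $f^{-1}(s)$ onto a convex set, with acyclic fibers. Thus every slice is acyclic by induction, and we may assume $a<b$.

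Let $\alpha\in H^q(Z)$. By Lemma 1, $\alpha$ vanishes on a closed neighborhood $N_s$ of each slice $f^{-1}(s)$. The set $U_s=[a,b]\setminus f(Z\setminus\operatorname{Int}N_s)$ is open in $[a,b]$, contains $s$, and satisfies $f^{-1}(U_s)\subset N_s$. Choose a partition $a=s_0<\dots<s_k=b$ so fine that each $[s_i,s_{i+1}]$ lies in some $U_s$. Then $\alpha$ vanishes on each $f^{-1}[s_i,s_{i+1}]$.

The sets $f^{-1}[a,s_i]$ and $f^{-1}[s_i,s_{i+1}]$ meet in the acyclic slice $f^{-1}(s_i)$. By Lemma 2(a), if $\alpha$ vanishes on $f^{-1}[a,s_i]$, then it vanishes on $f^{-1}[a,s_{i+1}]$. After finitely many steps we obtain $\alpha=0$. □

The following familiar fact is an immediate consequence.

**Lemma 4.** *The unit sphere $\mathbb S^k\subset\mathbb R^{k+1}$ is not acyclic for any $k\ge0$.*

**Proof.** The space $\mathbb S^0$ has two points. For $k\ge1$, the two closed hemispheres project bijectively onto a ball, so they are acyclic by Lemma 3. They meet in $\mathbb S^{k-1}$. Now use Lemma 2(b) and induction. □

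The next proof contains the shrinking step.

**Theorem 1.** *Let $X$ be a convex subset of a t.v.s. $E$, $K$ a nonempty compact subset of $X$, and $M:X\multimap K$ a closed map with acyclic values. Let $h:K\to X$ be continuous, with range in a finite-dimensional subspace $L$. Then $y\in M(h(y))$ for some $y\in K$.*

**Proof.** If $L=\{0\}$, take any $y\in M(0)$. Otherwise identify $L$ with Euclidean space $\mathbb R^n$, scaled so that $|h|\le1$ on $K$. The convex hull $C$ of $h(K)$ is a compact subset of $X\cap L$. Let $\rho:L\to C$ be the nearest-point retraction, and put

$$D=\{t\in L:|t|\le2\},\qquad \lambda(t)=\min\{1,\,2-|t|\}\quad (t\in D).$$

Consider the set

$$W=\bigl\{\bigl(t,\ \lambda(t)h(y),\ \lambda(t)y\bigr):\ t\in D,\ y\in M(\rho(t))\bigr\}\subset L\times L\times E.$$

It is compact, being a continuous image of the closed subset $\{(t,y):y\in M(\rho(t))\}$ of $D\times K$.

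The first coordinate maps $W$ onto $D$. If $|t|<2$, then $\lambda(t)>0$, so the fiber over $t$ is homeomorphic to $M(\rho(t))$. If $|t|=2$, the fiber is the single point $(t,0,0)$. By Lemma 3, $W$ is acyclic.

Suppose that $t\ne u$ for all $(t,u,v)\in W$. Then

$$j(s)=(2s,0,0),\qquad r(t,u,v)=\frac{t-u}{|t-u|}$$

define continuous functions $j:\mathbb S^{n-1}\to W$ and $r:W\to\mathbb S^{n-1}$ with $r\circ j=\mathrm{id}$. For every $q$, the identity of $H^q(\mathbb S^{n-1})$ therefore factors through $H^q(W)=0$. This contradicts Lemma 4.

Hence $t=\lambda(t)h(y)$ for some $t\in D$ and $y\in M(\rho(t))$. This forces $|t|\le1$, so $\lambda(t)=1$ and $t=h(y)\in C$. Thus $\rho(t)=h(y)$, and $y\in M(h(y))$. □

**Remark.** Without the factor $\lambda$, the no-retraction argument needs more than the acyclicity of the graph. One must also show that the projection onto the sphere $\partial D$, from the part of the graph above it, induces an injection on $H^{n-1}$. The Vietoris–Begle theorem would normally supply this. With the factor $\lambda$, that projection is a homeomorphism. All that remains of the mapping theorem is the easy special case proved in Lemma 3.

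## 4. Quasi-equilibrium problems

We now prove [4, Theorem 4] with its original hypotheses and conclusion.

**Theorem 2** (Chen, Lin and Park [4]). *Let $X$ be an admissible convex subset of a t.v.s. $E$. Let $S:X\multimap X$ be compact and closed, and let $\Phi:X\times X\multimap\overline{\mathbb R}$ be u.s.c. with compact values. For $x\in X$, put*

$$m(x)=\sup\bigcup_{u\in S(x)}\Phi(x,u),\qquad M(x)=\{y\in S(x):m(x)\in\Phi(x,y)\}.$$

*Assume that*

(1) *$m$ is l.s.c.; and*

(2) *$M(x)$ is acyclic for every $x\in X$.*

*Then some $\hat x\in X$ satisfies $\hat x\in S(\hat x)$ and $m(\hat x)\in\Phi(\hat x,\hat x)$. If also $\Phi(x,x)\le0$ for all $x\in X$, then*

$$\Phi(\hat x,y)\le0\quad\text{for all } y\in S(\hat x).$$

**Proof.** We first check that $M$ is closed. Let $(x_i,y_i)\to(x,y)$ be a convergent net in $X\times X$ with $y_i\in M(x_i)$. Passing to a subnet, we may assume that $m(x_i)\to c$ in the compact space $\overline{\mathbb R}$. Since $S$ and $\Phi$ are closed, $y\in S(x)$ and $c\in\Phi(x,y)$. Hence $c\le m(x)$, while (1) gives $m(x)\le c$. Thus $m(x)=c$ and $y\in M(x)$.

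Let $K\subset X$ be a compact set containing $S(X)$. For each neighborhood $V$ of $0$, choose $h_V:K\to X$ as in the definition of admissibility. Theorem 1 gives $y_V\in K$ such that, with $x_V=h_V(y_V)$,

$$y_V\in M(x_V)\quad\text{and}\quad y_V-x_V\in V.$$

Direct the neighborhoods by reverse inclusion. A subnet of $(y_V)$ converges to some $\hat x\in K$. Since $y_V-x_V\to0$, the corresponding subnet of $(x_V)$ also converges to $\hat x$. As $M$ is closed, $\hat x\in M(\hat x)$, which is the first assertion.

If $\Phi(\hat x,\hat x)\le0$, then $m(\hat x)\le0$, which is the second assertion. □

**Remark.** The choice $\Phi\equiv\{0\}$ gives $M=S$. So the argument also proves Park's fixed point theorem, in the form quoted as [4, Lemma 6].

## 5. Generalized quasi-equilibrium problems

For completeness we derive the corresponding result for GQEPs. The reduction is the one used in [4].

**Theorem 3.** *Let $X$ be an admissible convex subset of a t.v.s., $Y$ a subset of a t.v.s., and $S:X\multimap X$ a compact closed map. Let $T:X\multimap Y$ have a continuous selection $f$, and let $\Phi:X\times Y\times X\multimap\overline{\mathbb R}$ be u.s.c. with compact values. Assume that*

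(1) *$m(x,y)=\sup\bigcup_{u\in S(x)}\Phi(x,y,u)$ is l.s.c. on $X\times Y$; and*

(2) *$\{u\in S(x):m(x,y)\in\Phi(x,y,u)\}$ is acyclic for every $(x,y)\in X\times Y$.*

*Then there are $\hat x\in S(\hat x)$ and $\hat y\in T(\hat x)$ with $m(\hat x,\hat y)\in\Phi(\hat x,\hat y,\hat x)$. If also $\Phi(x,y,x)\le0$ for all $(x,y)$, then $\Phi(\hat x,\hat y,u)\le0$ for all $u\in S(\hat x)$.*

**Proof.** The map $(x,u)\mapsto\Phi(x,f(x),u)$ is u.s.c. with compact values. Its marginal function $m(x,f(x))$ is l.s.c. by (1), and its sets of maximizers are acyclic by (2). Apply Theorem 2 and put $\hat y=f(\hat x)$. □

**Final Remark.** With $T(x)=\{f(x)\}$, Theorem 3 is [4, Theorem 8]. It also contains [4, Theorem 9]. There $S$ is compact and u.s.c. with closed values, so it has compact values and is closed. Moreover, $X$ is paracompact, $T$ has convex values, and the interiors of the sets $\{x:y\in T(x)\}$, $y\in Y$, cover $X$. A locally finite partition of unity $(\beta_y)_{y\in Y}$ subordinate to this cover gives the usual continuous selection $f(x)=\sum_y\beta_y(x)\,y$.
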